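\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\let\hat\widehat

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}[remark]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dto}{\xrightarrow{d}}

\title{On the full efficiency gain from a massive auxiliary sample:\\
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Chen's theorem on the full efficiency gain.
In that theorem, an exponential family and a logistic odds model are
fitted jointly to a small target sample and a much larger auxiliary
sample, and the parameters that the odds do not tilt are estimated at
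the rate of the total sample size. We index the model by the natural
parameter of the auxiliary distribution and by the slope of the odds,
and scale each according to the sample that determines it. One Taylor
expansion then splits the log-likelihood into two separate quadratics,
whose maximizers give the two limit laws. No nearly singular matrix is
inverted and no general theorem on maximum likelihood is invoked. The
same argument shows that the estimator exists with probability tending
to one and that its fast and slow parts are asymptotically independent.
\end{abstract}

\section{Introduction}

A study of a rare population often comes with $n_0$ observations from
that population and $n_1\gg n_0$ observations from a related one. A
small clinical cohort and a national registry are a typical pair. The
full-likelihood (FL) method combines the two samples by fitting, at the
same time, a model for the target distribution and a model for the odds
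that an observation is auxiliary.

Chen \cite[Theorem 2]{chen} found that, in exponential families, the FL
method estimates some parameters of the target distribution with error
of order $(n_0+n_1)^{-1/2}$, while the others have error of order
$n_0^{-1/2}$. He named this the \emph{full efficiency gain}. His proof
inverts an information matrix that becomes singular as $n_0/n_1\to0$
and follows the cancellation of the divergent terms. The limits that
emerge are simple, so it is natural to ask:
\begin{quote}
\emph{Is there a choice of coordinates in which both limit laws can be
read directly from the likelihood?}
\end{quote}

\subsection{Motivating example: two Gaussian samples}
\label{sec::gauss}

Take a $N(\mu,\sigma^2)$ target and log odds $\alpha+\beta x$. The
auxiliary distribution is then $N(m,\sigma^2)$ with
$m=\mu+\beta\sigma^2$. Once $m$ is used as a parameter, this is the
two-sample normal model with a common variance. Writing
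$\bar X_0,\bar X_1$ for the target and auxiliary sample means,
$A_i\in\{0,1\}$ for the sample that contains $X_i$, and $n=n_0+n_1$, the
FL estimator is
\[
\hat m=\bar X_1,\qquad
\hat\sigma^2=\frac1n\sum_{i=1}^n (X_i-\bar X_{A_i})^2,\qquad
\hat\beta=\frac{\bar X_1-\bar X_0}{\hat\sigma^2}.
\]
The whole auxiliary distribution is estimated at the fast rate, and the
tilt $\beta$ at the slow rate. The target variance is fast because it is
also the auxiliary variance. A general exponential family has no such
closed form, but we will see that the same split holds to first order.

\subsection{Related work and main contributions}

\emph{Related work.}
The theorem is due to Chen, and the only earlier proof that we know is
his \cite[Appendix E.2]{chen}. He also points out that the auxiliary
distribution stays in the same exponential family, and uses this to
interpret the fast covariance \cite[equation (8) and Remark 1]{chen}.
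We take that observation as the starting point of the proof.

Zhang and Chen \cite{zhang} study density ratio models in the same
regime. Their parametric benchmark \cite[Section 3.1]{zhang} is the
special case in which every natural parameter is tilted, so that the two
samples can be fitted separately. For logistic regression alone, Owen
\cite{owen} treats a minority class of fixed size and Wang \cite{wang} a
growing one. Radchenko \cite{radchenko} develops a general theory of
estimators whose components converge at different rates.

Our tools are classical. Absorbing the sampling fractions into the
intercept is familiar from case-control studies
\cite{anderson,prentice}. Expanding a log-likelihood in rescaled
parameters is Le Cam's device \cite[Chapter 7]{vdv}. Locating the
maximizer of a concave function by comparing it with a quadratic on a
small ball is the argument of Hjort and Pollard
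\cite[Lemma 2 and Basic Corollary]{hjort}, on which Wang \cite{wang}
also relies. We need only its easiest case, and we prove that case in
place.

\medskip
\noindent\emph{Main contributions.}
\begin{itemize}
\item We prove Chen's theorem, under his assumptions and with no
condition on how fast $n_0/n_1$ vanishes, from Taylor's theorem,
concavity and the IID central limit theorem
(Theorem~\ref{thm::main}; the complete proof is
Appendix~\ref{sec::proof}).
\item The proof also yields existence, uniqueness and a linear expansion
of the estimator, and hence the joint limit of its fast and slow parts.
\item Chen's projection theorem \cite[Theorem 3]{chen} follows at once,
with a formula for the covariance that was left implicit there
(Corollary~\ref{cor::proj}).
\end{itemize}

\section{Background and problem setup}

We observe $(X_1,A_1),\dots,(X_n,A_n)$, where $A_i=0$ marks the $n_0$
target observations and $A_i=1$ the $n_1$ auxiliary ones. Given the
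labels, the $X_i$ are independent with densities $p(x|A=A_i)$. All
limits are taken as
\begin{equation}
n_0\to\infty,\qquad n_0/n_1\to0 .
\label{eq::regime}
\end{equation}
The labels may be fixed, or they may be random with \eqref{eq::regime}
holding in probability. The second option covers IID pairs with
$P(A=0)\to0$ and $nP(A=0)\to\infty$.

\subsection{The full-likelihood model}

For a statistic $S(x)\in\R^d$ and a dominating measure $\nu$, let
\[
p_\theta(x)=h(x)\exp\{\theta^TS(x)-K(\theta)\},\qquad
K(\theta)=\log\int h\,e^{\theta^TS}\,d\nu,
\]
where $\theta$ ranges over $\Lambda=\{\theta:K(\theta)<\infty\}$. (In
\cite{chen}, $-K$ is written $\Psi$.) The models for the target
distribution and for the odds are
\[
p(x|A=0)=p_\lambda(x),\qquad
O(x)=\frac{P(A=1|x)}{P(A=0|x)}=\exp\{\alpha+\beta^TT(x)\},
\]
with $T(x)\in\R^k$ known. Together they determine the joint density
\begin{equation}
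p(x,a)=\frac{p_\lambda(x)\,O(x)^a}{1+\int O\,p_\lambda\,d\nu}.
\label{eq::full}
\end{equation}
The maximum likelihood estimator (MLE)
$(\hat\lambda,\hat\alpha,\hat\beta)$ maximizes
$\sum_i\log p(X_i,A_i)$ over all $\lambda\in\Lambda$, $\alpha\in\R$ and
$\beta\in\R^k$ for which the integral in \eqref{eq::full} is finite. As
in \cite{chen}, the model is correctly specified. The true values
$\lambda_*,\beta_*$ are fixed, and the true intercept may change with
$n$.

\subsection{Assumptions}

We use the four conditions of \cite[Section 5.1]{chen}.
\begin{itemize}
\item[\bf (A1)] $S=(S_1,S_2)\in\R^{d_1+d_2}$ and $T=QS_2$, where $Q$ is
a fixed $k\times d_2$ matrix of rank $k$. We split
$\lambda=(\lambda_1,\lambda_2)$ accordingly.
\item[\bf (A2)] No nonzero linear combination of the coordinates of
$S(X)$ is almost surely constant.
\item[\bf (A3)] Both $\lambda_*$ and
$(\lambda_{1,*},\lambda_{2,*}+Q^T\beta_*)$ are interior points of
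$\Lambda$.
\item[\bf (A4)] For $a=0,1$, the matrix $V^{(a)}={\sf Cov}(S(X)|A=a)$ is
positive definite. Its blocks are denoted by $V^{(a)}_{ij}$,
$i,j\in\{1,2\}$.
\end{itemize}
The rank of $Q$ is implicit in \cite{chen}, where the conclusion
contains $(QV_{22}^{(0)}Q^T)^{-1}$. It is no restriction for estimating
$\lambda$, since deleting redundant rows of $Q$ leaves the model
unchanged.

We need two textbook facts about $K$ \cite[Chapters 1 and 2]{brown}.
First, $\Lambda$ is convex and, under (A2), $K$ is strictly convex on
it. This is H\"older's inequality with its case of equality. Second, $K$
is smooth in the interior of $\Lambda$, where $\nabla K(\theta)$ and
$\nabla^2K(\theta)$ are the mean and covariance of $S$ under $p_\theta$.

\section{Full efficiency gain in auxiliary coordinates}

Define
\[
B=\begin{pmatrix}0\\Q^T\end{pmatrix}\in\R^{d\times k},\qquad
\eta=\lambda+B\beta,\qquad
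W=B^TV^{(0)}B=QV_{22}^{(0)}Q^T .
\]
The matrix $W$ is positive definite by (A1) and (A4). Since $T=B^TS$,
\begin{equation}
O(x)\,p_\lambda(x)=e^{\gamma}\,p_\eta(x),\qquad
\gamma=\alpha+K(\eta)-K(\lambda).
\label{eq::tilt}
\end{equation}
Thus $p(x|A=1)=p_\eta(x)$: the vector $\eta$ is the natural parameter of
the auxiliary distribution. We will work with $(\eta,\beta)$ in place of
$(\lambda,\beta)$, and write $\eta_*=\lambda_*+B\beta_*$ and
$\hat\eta=\hat\lambda+B\hat\beta$.

\subsection{The two limit laws}

The data enter through the normalized sums
\[
Z_a=\frac{1}{\sqrt{n_a}}\sum_{i:A_i=a}\bigl\{S(X_i)-\E[S(X)|A=a]\bigr\},
\qquad a=0,1 .
\]

\begin{theorem}[Full efficiency gain]
\label{thm::main}
Suppose that (A1)--(A4) and \eqref{eq::regime} hold. With probability
tending to one, the MLE exists and is unique. It satisfies
\begin{equation}
\sqrt{n_1}(\hat\eta-\eta_*)=(V^{(1)})^{-1}Z_1+o_P(1),\qquad
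\sqrt{n_0}(\hat\beta-\beta_*)=-W^{-1}B^TZ_0+o_P(1).
\label{eq::linear}
\end{equation}
Consequently,
\begin{equation}
\sqrt n(\hat\lambda_1-\lambda_{1,*})\dto N(0,\Sigma_{\rm fast}),\qquad
\Sigma_{\rm fast}=
\bigl(V_{11}^{(1)}-V_{12}^{(1)}(V_{22}^{(1)})^{-1}V_{21}^{(1)}\bigr)^{-1},
\label{eq::fast}
\end{equation}
and
\begin{equation}
\sqrt{n_0}\begin{pmatrix}\hat\lambda_2-\lambda_{2,*}\\
\hat\beta-\beta_*\end{pmatrix}
\dto N\left(0,\begin{bmatrix}Q^TW^{-1}Q&-Q^TW^{-1}\\
-W^{-1}Q&W^{-1}\end{bmatrix}\right).
\label{eq::slow}
\end{equation}
\end{theorem}

Statements \eqref{eq::fast} and \eqref{eq::slow} are Theorem 2 of
\cite{chen}. The expansion \eqref{eq::linear} adds that the two limits
hold jointly and are independent, because $Z_1$ and $Z_0$ come from
different samples.

The coordinates $(\eta,\beta)$ separate the problem for two reasons. The
auxiliary log-likelihood does not involve $\beta$ at all. The target
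log-likelihood does involve $\eta$, but near the truth a change of order
$n_1^{-1/2}$ in $\eta$ moves it by only $O_P(\sqrt{n_0/n_1})$. So, to
first order, each sample is left with a parameter of its own.

\begin{remark}[Smaller parameter spaces]
By \eqref{eq::linear}, $(\hat\lambda,\hat\beta)$ is consistent. If
$(\lambda,\beta)$ is restricted to any set with $(\lambda_*,\beta_*)$ in
its interior, the restricted and unrestricted MLEs therefore coincide
with probability tending to one, and Theorem~\ref{thm::main} applies to
both.
\end{remark}

\begin{example}[Two Gaussian samples, continued]
In Section~\ref{sec::gauss} we have $S_1=x^2$, $S_2=x$, $Q=1$ and
$\lambda_1=-1/(2\sigma^2)$. At the true values,
$V_{11}^{(1)}=2\sigma^4+4m^2\sigma^2$, $V_{12}^{(1)}=2m\sigma^2$ and
$V_{22}^{(1)}=W=\sigma^2$. Hence $\Sigma_{\rm fast}=1/(2\sigma^4)$. By
the delta method, $\hat\sigma^2$ has asymptotic variance $2\sigma^4/n$,
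while $\hat\beta$ has asymptotic variance $1/(n_0\sigma^2)$. Both agree
with the closed forms.
\end{example}

\subsection{Fast and slow directions}

Every linear function of $\lambda$ that vanishes on the columns of $B$
takes the same value at $\lambda$ and at $\eta$, so it inherits the fast
rate. To state this for the directions inside $\lambda_2$, let
$P_Q=Q^T(QQ^T)^{-1}Q$ be the projection onto the row space of $Q$.

\begin{corollary}[Projections]
\label{cor::proj}
Under the conditions of Theorem~\ref{thm::main},
\[
\sqrt n\,(I-P_Q)(\hat\lambda_2-\lambda_{2,*})\dto N(0,\Sigma_\perp),
\qquad
\sqrt{n_0}\,P_Q(\hat\lambda_2-\lambda_{2,*})\dto N(0,Q^TW^{-1}Q),
\]
where $\Sigma_\perp=(I-P_Q)\,[(V^{(1)})^{-1}]_{22}\,(I-P_Q)$ has rank
$d_2-k$.
\end{corollary}

\section{Discussion}

\subsection{Comparison with earlier arguments}

{\bf The information matrix argument.}
The proof in \cite{chen} decomposes the Fisher information by the law of
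total variance and removes the intercept with a Schur complement. It
expands the inverse of the $(\lambda_2,\beta)$ block in
$\epsilon=n_0/n$, using a second Schur complement and the Woodbury
identity, and checks that the terms of order $1/\epsilon$ cancel in a
third. A separate argument at $\epsilon=0$ identifies
$\Sigma_{\rm fast}$. Normality is then taken from standard likelihood
theory, whose usual form assumes a fixed distribution with nonsingular
information. In our coordinates the limiting information is
${\rm diag}(V^{(1)},W)$, so there are no divergent terms to cancel, and
normality is proved directly under \eqref{eq::regime}.

{\bf General convexity arguments.}
The method of \cite{hjort} normally needs a lemma that turns pointwise
convergence of convex processes into uniform convergence. Its
application to imbalanced logistic regression in \cite{wang} also needs
the Lindeberg--Feller theorem and the convergence of a random Hessian.
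None of these is required here. The intercept drops out exactly, the
remaining scores are two IID sums, and the Hessian is free of the
observations.

\subsection{Scope of the proof}

The existence statement needs $n_0\to\infty$. For instance, take an
Ising model on $\{-1,1\}^N$ with $T(x)=x$, and suppose that every target
observation has first coordinate $1$. Raising the first main effect
while holding $\eta$ fixed always increases the likelihood, so there is
no MLE. For fixed $n_0$ this event has a positive probability that does
not depend on $n_1$.

The proof also uses concavity. It does not cover the separate result on
mixtures in \cite[Theorem 4]{chen}, where the log-likelihood is not
concave.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm::main}}
\label{sec::proof}

\begin{proof}
We take the labels to be fixed until the last paragraph. By the central
limit theorem, $Z_a\dto N(0,V^{(a)})$, and in particular $Z_a=O_P(1)$.

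\medskip
\noindent{\bf Step 1: removing the intercept.}
Let $\ell_a(\theta)=\sum_{i:A_i=a}\log p_\theta(X_i)$. By
\eqref{eq::full} and \eqref{eq::tilt}, the full log-likelihood equals
\[
\ell_0(\lambda)+\ell_1(\eta)+\{n_1\gamma-n\log(1+e^\gamma)\}.
\]
For any $(\lambda,\beta)$, the number $\gamma$ ranges over $\R$ as
$\alpha$ does, and the term in braces has the unique maximizer
$\gamma=\log(n_1/n_0)$. So it remains to maximize
$\ell_0(\lambda)+\ell_1(\eta)$.

\medskip
\noindent{\bf Step 2: two quadratics.}
Use the coordinates
\[
u=\sqrt{n_1}(\eta-\eta_*),\qquad v=\sqrt{n_0}(\beta-\beta_*).
\]
Since $\lambda=\eta-B\beta$, the rescaled target parameter is
\begin{equation}
w=\sqrt{n_0}(\lambda-\lambda_*)=\sqrt{n_0/n_1}\;u-Bv .
\label{eq::w}
\end{equation}
Put
$G(u,v)=\ell_1(\eta)-\ell_1(\eta_*)+\ell_0(\lambda)-\ell_0(\lambda_*)$.
This function is strictly concave on its convex domain, because $K$ is
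strictly convex and the affine map $(u,v)\mapsto(\lambda,\eta)$ is
injective. By (A3), it is defined and smooth on any given bounded set
once $n$ is large.

We have $\nabla\ell_1(\eta_*)=\sqrt{n_1}Z_1$,
$\nabla\ell_0(\lambda_*)=\sqrt{n_0}Z_0$ and
$\nabla^2\ell_a=-n_a\nabla^2K$. As $\nabla^2K$ is continuous at $\eta_*$
and $\lambda_*$, Taylor's theorem gives
\[
G(u,v)=u^TZ_1-\tfrac12u^TV^{(1)}u+w^TZ_0-\tfrac12w^TV^{(0)}w+o(1)
\]
uniformly for $(u,v)$ in bounded sets. On such sets $w=-Bv+o(1)$ by
\eqref{eq::w}. Hence $G=q+o_P(1)$ uniformly on bounded sets, where
\[
q(u,v)=\bigl\{u^TZ_1-\tfrac12u^TV^{(1)}u\bigr\}
+\bigl\{-v^TB^TZ_0-\tfrac12v^TWv\bigr\}.
\]

\medskip
\noindent{\bf Step 3: locating the maximizer.}
The quadratic $q$ is largest at
\[
t_n=\bigl((V^{(1)})^{-1}Z_1,\;-W^{-1}B^TZ_0\bigr)=O_P(1),
\]
and $q(t)\le q(t_n)-c\|t-t_n\|^2$ for a constant $c>0$ that depends only
on $V^{(1)}$ and $W$. Fix $\delta>0$. With probability as close to one
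as we wish, the ball $\|t-t_n\|\le\delta$ lies in a fixed bounded set.
So by Step 2, with probability tending to one, $G$ is continuous and
$|G-q|<c\delta^2/2$ on this ball. Then $G$ is smaller at every boundary
point than at the center, so it has a local maximizer inside the ball.
By strict concavity, that point is its unique global maximizer. Since
$\delta$ is arbitrary, this proves existence, uniqueness and
\eqref{eq::linear}.

\medskip
\noindent{\bf Step 4: reading off the limits.}
Let $(\hat u,\hat v)$ be the maximizer. By \eqref{eq::linear} and
$B^TV^{(0)}B=W$,
\[
\hat u\dto N(0,(V^{(1)})^{-1}),\qquad \hat v\dto N(0,W^{-1}).
\]
The first block of $\eta$ is $\lambda_1$, the upper left block of
$(V^{(1)})^{-1}$ is $\Sigma_{\rm fast}$ by the block inverse formula, and
$n/n_1\to1$. This gives \eqref{eq::fast}. By \eqref{eq::w},
$\sqrt{n_0}(\hat\lambda_2-\lambda_{2,*})=-Q^T\hat v+o_P(1)$, which gives
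\eqref{eq::slow}.

\medskip
If the labels are random, condition on them. Each assertion concerns a
probability or the expectation of a bounded continuous test function.
Its conditional version is a bounded function of $(n_0,n_1)$, which we
have shown to converge along every deterministic sequence satisfying
\eqref{eq::regime}. It therefore converges in probability for random
counts, and bounded convergence removes the conditioning.
\end{proof}

\subsection{Proof of Corollary \ref{cor::proj}}

\begin{proof}
Since $(I-P_Q)Q^T=0$, we have
$(I-P_Q)(\hat\lambda_2-\lambda_{2,*})=(I-P_Q)(\hat\eta_2-\eta_{2,*})$.
The first limit now follows from \eqref{eq::linear}. The block
$[(V^{(1)})^{-1}]_{22}$ is positive definite, so $\Sigma_\perp$ has the
rank of $I-P_Q$, which is $d_2-k$. The second limit follows from
\eqref{eq::slow} and $P_QQ^T=Q^T$.
\end{proof}

\end{document}
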